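\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[a4paper,left=30mm,right=30mm]{geometry}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\dee}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Bayesian Regression under Heteroskedastic Noise:\\ Exact Limits for Shrinkage Priors and an Obstruction for All Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simulations show that Bayesian regression with a constant-variance likelihood can overfit badly when the noise variance depends on the input, even under shrinkage priors such as the horseshoe. It has remained open whether these priors are really inconsistent, and whether a better prior would remove the problem. We answer both questions. For high-dimensional covariates drawn from a scale mixture of Gaussians, we determine the limiting posterior of the estimation error and the noise level. The horseshoe posterior is inconsistent whenever the noise variance has a positive correlation, however small, with the squared scale of the covariates. We find the critical learning rate below which tempering restores consistency, and show that the complexity penalty of a spike-and-slab prior acts exactly as a rescaling of the learning rate. We then prove an obstruction that applies to every prior. For example, if a posterior attains the minimax rate $n^{-1/3}$ over functions of bounded variation when the model is correct, then under some bounded heteroskedastic noise it cannot beat $n^{-1/3}$ even at the zero function.
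\end{abstract}

\section{Introduction}

Bayesian regression is usually carried out with a Gaussian likelihood and one unknown noise variance. \citet{gvo} found that this practice can fail when the variance depends on the input: in their simulations, the posterior moves to ever larger models although a small model contains the true regression function. They proposed to temper the likelihood with a learning rate. Their experiments use Gaussian priors on the coefficients, and \citet{deheide} asked whether the failure extends to other priors. They reported simulations in which the Bayesian lasso and the horseshoe also overfit. These simulations have a fixed number of features, and so cannot separate inconsistency from slow convergence. They also leave open whether some other prior would make tempering unnecessary.

We settle these questions about the role of the prior. We first compute what the posterior converges to under the shrinkage and sparsity priors used in high dimensions. We then show that a loss of accuracy is forced on every prior that is rate-optimal for certain standard classes.

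Our first two results rest on the following observation. Suppose that each covariate vector is Gaussian given a random scale $S$. Once we condition on $S$, an error of norm $r$ in the coefficients changes a fitted value by a Gaussian variable of variance $r^2S^2$. If the prior offers enough directions for this error, the marginal likelihood behaves like that of a scale mixture of Gaussian models with variances $\sigma^2+r^2S^2$. The posterior can thus describe heteroskedastic noise, but only by making an error in the coefficients.

We prove that this description is exact for global--local priors with a learned global scale, as soon as the dimension $p$ is much larger than the sample size $n$. The horseshoe is then inconsistent under arbitrarily mild heteroskedasticity, with no noiseless points and no heavy tails. We obtain a formula for the critical learning rate $\eta_c$. Below it, every prior with enough mass near the truth is consistent, and above it, all of these global--local priors are inconsistent. For a spike-and-slab prior with inclusion odds $p^{-A}$ and superpolynomial $p$, we show that the critical rate is $A\eta_c$.

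Our third result makes no assumption on the form of the prior. We show that fast contraction under the correct model forces the prior to give substantial mass to many separated functions, and that heteroskedastic noise with the same average variance then selects one of them. As a consequence, posteriors that are minimax over bounded-variation or H\"older balls lose all polynomial gains from adaptation.

\subsection{Related Works}

\paragraph{Misspecified posteriors}
\citet{langford} proved inconsistency in a classification problem with a specially constructed prior. Sufficient conditions for contraction were given by \citet{kleijn}, for tempered posteriors by \citet{mehta} and \citet{deheide}, and for heteroskedastic inverse problems by \citet{seizilles}. We know of no earlier proof of inconsistency under heteroskedasticity for the priors studied here, and of no exact critical learning rate for them. Our covariates are a scale mixture of Gaussians, as in the main experiment of \citet{gvo}, but with scales bounded away from zero. We do not analyze the Fourier design of \citet{deheide}.

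\paragraph{Sparse and adaptive priors}
The horseshoe is due to \citet{carvalho}. Adaptive contraction is known for many priors when the model is correct \citep{vdvvz,castillo}. \citet{gao} allow misspecified sub-Gaussian noise, with a constant in the prior that must be large relative to the noise. Limits on posterior concentration that hold for all priors were studied in the well-specified case by \citet{hoffmann}. The closest relatives of our obstruction are the minimal penalties of \citet{birge} and the results of \citet{arlot} on dimension-based penalties under heteroskedasticity. Those results concern penalized least squares, whereas ours covers arbitrary joint priors on the function and the variance.

\paragraph{Techniques}
Conditioning on a random scale to reduce to Gaussian calculations is classical \citep{andrews}, and was applied to wide networks by \citet{lee}. We strengthen a second-moment bound by concentration, following \citet{frieze}. Our sparse construction combines the greedy encoder for sparse regression codes \citep{venkataramanan} with a discrete version of the optimal drift in the formula of \citet{boue}.

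\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm. All limits are taken as $n\to\infty$. The dimension, the true parameter and the prior may depend on $n$.

\subsection{Tempered Posteriors}

The working model for the responses $Y\in\R^n$ is $\calN(\mu,\sigma^2I)$, where $\mu$ is the vector of fitted values. In linear regression, $\mu=X\beta$. For a prior $\Pi$ and a fixed \emph{learning rate} $\eta\in(0,1]$, the posterior is the probability measure whose density with respect to $\Pi$ is proportional to
\[
L_\eta=\sigma^{-\eta n}\exp\Big(-\frac{\eta\|Y-\mu\|^2}{2\sigma^2}\Big).
\]
Standard Bayesian inference is the case $\eta=1$. The posterior \emph{concentrates on} a sequence of sets if their posterior mass tends to one in probability.

\subsection{Scale Mixtures of Gaussian Covariates}\label{sec:data}

Let $(S_i,\varepsilon_i)$ be independent copies of a pair $(S,\varepsilon)$ with
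\[
0<s_-\le S\le s_+<\infty,\qquad \E S^2=1,\qquad \E[\varepsilon\mid S]=0,\qquad \E\varepsilon^2=1 .
\]
Let $Z\in\R^{n\times p}$ be independent of these pairs, with independent standard Gaussian entries and rows $Z_i$. We observe
\[
X_i=S_iZ_i,\qquad Y_i=\ip{X_i}{\beta_0}+\varepsilon_i,\qquad i\in[n].
\]
The regression function is thus linear, and the noise variance is $V=\E[\varepsilon^2\mid S]$. Put $r(\beta)=\|\beta-\beta_0\|$, so that $r(\beta)^2$ is the excess prediction risk. The posterior is \emph{consistent} if it concentrates on $\{r(\beta)\le\delta,\ |\sigma-1|\le\delta\}$ for every $\delta>0$. In this setting, the prior on $(\beta,\sigma)$ does not depend on the data.

\subsection{Shrinkage Priors}

We use two properties of a sequence of priors. The first is the usual prior-mass condition. The second says that, at subexponential cost, the prior can spread an error of any given size over many directions.

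\begin{defn}
The prior is \emph{thick} if $\Pi(r(\beta)\le\delta,\ |\sigma-1|\le\delta)\ge e^{-o(n)}$ for every $\delta>0$. It is \emph{diffuse} if, for all $r_0,\sigma_0,\delta>0$, there are probability measures $Q$ on $\{|r(\beta)-r_0|\le\delta,\ |\sigma-\sigma_0|\le\delta\}$ such that $\Pi\ge e^{-o(n)}Q$ and
\begin{equation}\label{eq:overlap}
\frac1n\log (Q\otimes Q)\big(|\ip{\beta-\beta_0}{\beta'-\beta_0}|>t\big)\to-\infty\qquad\text{for every }t>0.
\end{equation}
\end{defn}

Every diffuse prior is thick. A \emph{global--local prior} draws $(\tau,\sigma)$ from a fixed density and sets $\beta_j=\tau\zeta_j$, where the $\zeta_j$ are drawn independently from a fixed symmetric density $g$.

\begin{prop}\label{prop:diffuse}
Let $p/n\to\infty$ and $\log p=o(n)$. A global--local prior is diffuse if the following conditions hold for some $b\ge0$.
\begin{enumerate}
\item For each compact $I\subset(0,\infty)$, the density of $(\tau,\sigma)$ is at least $c_I\tau^b$ on $(0,1]\times I$, with $c_I>0$.
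\item Either $g$ has finite variance, or $g(x)\asymp|x|^{-1-\gamma}$ at infinity for some $\gamma\in(0,2]$.
\item Either $\beta_0=0$, or $g(x)\ge c(1+|x|)^{-b}$ with $c>0$ and $\beta_0$ has $o(n/\log p)$ nonzero entries, all bounded by a constant.
\end{enumerate}
\end{prop}

The horseshoe density is bounded below near zero and is of order $x^{-2}$ at infinity \citep{carvalho}. So the proposition covers the horseshoe with a half-Cauchy prior on $\tau$ or $\tau/\sigma$ and any positive continuous density for $\sigma$. At $\beta_0=0$, it also covers Laplace and Gaussian coefficients with the same hyperprior.

\section{Results}

Our first two results concern the data of Section~\ref{sec:data}. For $(r,\sigma)\in[0,\infty)^2$, define
\begin{equation}\label{eq:F}
F_\eta(r,\sigma)=\sigma^{1-\eta}\exp\Big(-\frac12\E\log(\sigma^2+\eta r^2S^2)-\frac\eta2\,\E\frac{V}{\sigma^2+\eta r^2S^2}\Big),
\end{equation}
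with $F_\eta(0,0)=0$ and $0^0=1$. This function is continuous and vanishes at infinity, so its set of maximizers $\calM_\eta$ is nonempty and compact. We say that the posterior \emph{converges to} $\calM$ if it concentrates on $\{(r(\beta),\sigma)\in U\}$ for every neighborhood $U$ of $\calM$. Finally, let
\begin{equation}\label{eq:etac}
\eta_c=\inf_{u>0}\ \frac{\E\log(1+uS^2)}{-\log\E\big[V/(1+uS^2)\big]} .
\end{equation}

\begin{thm}[Limit under Shrinkage Priors]\label{thm:diffuse}
\leavevmode
\begin{enumerate}
\item If the prior is diffuse, the posterior converges to $\calM_\eta$.
\item If $\eta<\eta_c$, then $\calM_\eta=\{(0,1)\}$, and the posterior is consistent for every thick prior.
\item If $\eta>\eta_c$, then every point of $\calM_\eta$ has $r>0$ and $\sigma<1$, so the posterior is inconsistent for every diffuse prior. Furthermore, for some $c>0$, the posterior mean $\bar\mu$ of $X\beta$ under such a prior satisfies $\|\bar\mu-X\beta_0\|^2\ge cn$ with probability tending to one.
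\end{enumerate}
The critical rate satisfies $s_+^{-2}\le\eta_c\le\min\{1,\,1/\E[S^2V]\}$.
\end{thm}

Since $\E[S^2V]=1+\mathrm{Cov}(S^2,V)$, standard Bayesian inference fails for diffuse priors whenever this covariance is positive. Up to a constant, $\log F_1$ is the expected log-likelihood of the noise under $\calN(0,\sigma^2+r^2S^2)$. So the posterior chooses its own error $r$ to give the best fit to the variance function. All proofs are in the appendix.

A diffuse prior charges almost nothing for moving many coefficients. Our next result treats priors that penalize each nonzero coefficient heavily. The \emph{spike-and-slab prior with exponent $A>1$} includes each coordinate independently with odds $p^{-A}$, draws the included coefficients from $\calN(0,1)$, and independently draws $\sigma^2$ from a fixed inverse gamma distribution.

\begin{thm}[Limit under Spike-and-Slab Priors]\label{thm:slab}
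Let $\log n=o(\log p)$ and $\log p=o(n)$, and let $\beta_0$ have $o(n/\log p)$ nonzero entries, all bounded by a constant. Under the spike-and-slab prior with exponent $A$, the posterior with learning rate $\eta$ converges to $\calM_{\eta/A}$. In particular, it is consistent if $\eta<A\eta_c$ and inconsistent if $\eta>A\eta_c$.
\end{thm}

Raising the exponent therefore has the same limiting effect as lowering the learning rate. As $\E[S^2V]$ can be arbitrarily large, no fixed pair $(A,\eta)$ is safe for all the distributions in Section~\ref{sec:data}.

Our last result allows any probability measure $\Pi$ on $(\mu,\sigma)\in\R^n\times(0,\infty)$. The design is now fixed, and the prior may depend on it. We only assume that the posterior performs well when the model is correct.

\begin{defn}
The posterior \emph{contracts on $\Theta\subset\R^n$ at radius $\rho=\rho_n$} if
\[
\sup_{\theta\in\Theta,\ \sigma_0\in[1/2,2]}\ \E_{Y\sim\calN(\theta,\sigma_0^2I)}\,\Pi\big(\|\mu-\theta\|>\rho\ \text{ or }\ |\sigma-\sigma_0|>\rho/\sqrt n\ \big|\ Y\big)\to0 .
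\]
\end{defn}

This is contraction at rate $\rho/\sqrt n$ in the usual metric for fixed-design regression. For an integer $1\le m\le n/2$, put $K=n/(2m)$. Let $P_{\mu_0,K}$ be the law of independent Gaussian responses with mean vector $\mu_0$, with variance $K$ for $i\le m$, and with variance $n/(2(n-m))$ for $i>m$. These variances lie in $[1/2,K]$ and average to one.

\begin{thm}[Obstruction for Arbitrary Priors]\label{thm:all}
There is a universal constant $C_0$ with the following property. Suppose that the posterior contracts on $\Theta$ at radius $\rho\le\sqrt n/22$, and that $K=o(\rho^2)$. Suppose that $\Theta$ contains $M$ points within distance $6\rho$ of $\mu_0$ whose restrictions to $[m]$ are at pairwise distance at least $3\rho$, where
\[
K\log M\ge C_0\rho^2 .
\]
Then, with probability tending to one under $P_{\mu_0,K}$,
\[
\Pi\big(\|\mu-\mu_0\|\le\rho/\sqrt K\ \big|\ Y\big)\le2e^{-\eta\rho^2}.
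\]
\end{thm}

The conclusion holds at the given $\mu_0$, however simple it is and however much prior mass it has. In this respect the theorem differs from a minimax lower bound, which only produces some bad parameter.

\begin{rem}[Common Mechanism]
Near the truth, the posterior sets $\sigma^2$ to the average noise variance. The reward for overfitting, however, is governed by the noise variance in the directions in which the prior can move. All three theorems exploit the gap between these two quantities, which is why learning $\sigma$ gives no protection.
\end{rem}

\subsection{Loss of adaptation}

We apply Theorem~\ref{thm:all} to three classes. The \emph{bounded-variation ball} is the set of $\mu\in\R^n$ with $\max_i|\mu_i|+\sum_i|\mu_{i+1}-\mu_i|\le1$, and we assign it the smoothness $\alpha=1$. The \emph{H\"older ball} of smoothness $\alpha>1/2$ consists of the vectors $(f(x_i))_{i\in[n]}$ with $\|f\|_{C^\alpha[0,1]}\le1$, on a design with $x_i=i/(2m)$ for $i\le m$ and $x_i>1/2$ otherwise. The third class is a linear model.

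\begin{cor}\label{cor:adapt}
The following statements hold for every prior and every $\eta\in(0,1]$.
\begin{enumerate}
\item Let $\Theta$ be the bounded-variation ball or the H\"older ball. Suppose that the posterior contracts on $\Theta$ with $\rho/\sqrt n=C_nn^{-\alpha/(2\alpha+1)}$, where $1\le C_n\le n^{o(1)}$. There is a constant $D_\alpha$ such that, if $D_\alpha C_n^{(4\alpha+2)/(2\alpha-1)}\le K\le n^{o(1)}$, then for every $\mu_0\in\Theta/2$ the posterior concentrates under $P_{\mu_0,K}$ on
\[
\big\{\|\mu-\mu_0\|/\sqrt n>C_nK^{-1/2}\,n^{-\alpha/(2\alpha+1)}\big\}.
\]
\item Let $\Theta$ be the column space of a design of rank $d\to\infty$ whose rows vanish for $i>m$. Suppose that the posterior contracts on $\Theta$ at radius $C\sqrt d\le\sqrt n/22$, with $C$ constant. If $K$ is bounded and $K\ge2C_0C^2$, then for every $\mu_0\in\Theta$ the posterior concentrates under $P_{\mu_0,K}$ on $\{\|\mu-\mu_0\|^2>C^2d/K\}$. When $d$ is proportional to $n$, it is therefore inconsistent in prediction loss.
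\end{enumerate}
\end{cor}

The bounded-variation ball does not depend on $m$, so $K$ can be chosen after the prior. A bounded $K$ suffices if the rate is optimal up to a constant, and a polylogarithmic $K$ suffices if it is optimal up to logarithms. For the other two classes, the same is true whenever the radius of contraction is valid for all designs.

This loss is not intrinsic to the estimation problem. Consider the bounded-variation ball with $n$ even. Let $u$ be the least-squares fit over the ball from the odd-indexed responses, which has error $O_P(n^{1/6})$ under the working model \citep{mammen}. Let $Y^e$ be the even-indexed responses and $\mu^e$ their mean, which is within distance one of the odd-indexed mean. Report $u$ on both halves if $\|u\|\ge n^{1/6}$ and $\ip{Y^e}{u}\ge\|u\|^2/2$, and report zero otherwise. Failure of the second test forces $\|u\|\le2\|u-\mu^e\|+O_P(1)$, so this estimator keeps the rate $n^{-1/3}$. Under $P_{0,K}$, Chebyshev's inequality shows that it is exactly zero with probability at least $1-4Kn^{-1/3}$.

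\section{Examples}

We evaluate the first two theorems in closed form on two families of distributions, with $\eta=1$ throughout.

\subsection{Variance linear in the squared scale}

Let $S$ be nonconstant and let $V=1-t+tS^2$ with $t\in[0,1]$. The function $D\mapsto\log D+V/D$ is minimized only at $D=V$, so $\calM_1=\{(\sqrt t,\sqrt{1-t})\}$. Under the horseshoe, the excess risk of a posterior draw thus tends to $t$, and $\sigma^2$ tends to $1-t$. The posterior is consistent exactly when $t=0$.

For instance, suppose that $(S^2,V)$ equals $(0.5,0.9)$ or $(1.5,1.1)$ with equal probability. Then the limiting excess risk is $0.2$. If $V=S^2$, the posterior variance collapses to zero, however little $S$ varies.

\subsection{Contaminated Gaussian data}

Take a homoskedastic Gaussian linear model, and multiply each observation $(X_i,Y_i)$ by three with probability $0.1$. After normalization, $S^2=V$ equals $5$ with probability $0.1$ and $5/9$ otherwise. Hence $\E[S^2V]=25/9$ and $1/5\le\eta_c\le9/25$. By Theorem~\ref{thm:slab}, the spike-and-slab posterior is inconsistent for every $1<A<25/9$, and consistent for every $A>5$.

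\section{Conclusion}

We showed that shrinkage and spike-and-slab posteriors can be inconsistent under heteroskedastic noise, and we computed their limits and critical learning rates. We also showed that no choice of prior or fixed learning rate combines minimax contraction over a bounded-variation ball with adaptation under all bounded heteroskedastic noise. The exact limits use conditionally Gaussian covariates, and the spike-and-slab limit needs a superpolynomial dimension. The obstruction does not cover learning rates chosen from the data, or likelihoods that model the variance function, so both remain possible remedies.

\begin{thebibliography}{99}\small
\bibitem[Andrews and Mallows(1974)]{andrews} D. Andrews and C. Mallows. Scale mixtures of normal distributions. \emph{J. R. Stat. Soc. B}, 36, 1974.
\bibitem[Arlot(2010)]{arlot} S. Arlot. Choosing a penalty for model selection in heteroscedastic regression. arXiv:0812.3141, 2010.
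\bibitem[Birg\'e and Massart(2007)]{birge} L. Birg\'e and P. Massart. Minimal penalties for Gaussian model selection. \emph{Probab. Theory Relat. Fields}, 138, 2007.
\bibitem[Boucheron et al.(2013)]{blm} S. Boucheron, G. Lugosi, and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Bou\'e and Dupuis(1998)]{boue} M. Bou\'e and P. Dupuis. A variational representation for certain functionals of Brownian motion. \emph{Ann. Probab.}, 26, 1998.
\bibitem[Carvalho et al.(2010)]{carvalho} C. Carvalho, N. Polson, and J. Scott. The horseshoe estimator for sparse signals. \emph{Biometrika}, 97, 2010.
\bibitem[Castillo et al.(2015)]{castillo} I. Castillo, J. Schmidt-Hieber, and A. van der Vaart. Bayesian linear regression with sparse priors. \emph{Ann. Statist.}, 43, 2015.
\bibitem[de Heide et al.(2020)]{deheide} R. de Heide, A. Kirichenko, N. Mehta, and P. Gr\"unwald. Safe-Bayesian generalized linear regression. \emph{AISTATS}, 2020.
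\bibitem[Frieze(1990)]{frieze} A. Frieze. On the independence number of random graphs. \emph{Discrete Math.}, 81, 1990.
\bibitem[Gao et al.(2020)]{gao} C. Gao, A. van der Vaart, and H. Zhou. A general framework for Bayes structured linear models. \emph{Ann. Statist.}, 48, 2020.
\bibitem[Gr\"unwald and Langford(2007)]{langford} P. Gr\"unwald and J. Langford. Suboptimal behavior of Bayes and MDL in classification under misspecification. \emph{Mach. Learn.}, 66, 2007.
\bibitem[Gr\"unwald and Mehta(2020)]{mehta} P. Gr\"unwald and N. Mehta. Fast rates for general unbounded loss functions: from ERM to generalized Bayes. \emph{JMLR}, 21, 2020.
\bibitem[Gr\"unwald and van Ommen(2017)]{gvo} P. Gr\"unwald and T. van Ommen. Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. \emph{Bayesian Anal.}, 12, 2017.
\bibitem[Hoffmann et al.(2015)]{hoffmann} M. Hoffmann, J. Rousseau, and J. Schmidt-Hieber. On adaptive posterior concentration rates. \emph{Ann. Statist.}, 43, 2015.
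\bibitem[Kleijn and van der Vaart(2006)]{kleijn} B. Kleijn and A. van der Vaart. Misspecification in infinite-dimensional Bayesian statistics. \emph{Ann. Statist.}, 34, 2006.
\bibitem[Ledoux(2001)]{ledoux} M. Ledoux. \emph{The Concentration of Measure Phenomenon}. AMS, 2001.
\bibitem[Lee et al.(2022)]{lee} H. Lee, E. Yun, H. Yang, and J. Lee. Scale mixtures of neural network Gaussian processes. \emph{ICLR}, 2022.
\bibitem[Mammen and van de Geer(1997)]{mammen} E. Mammen and S. van de Geer. Locally adaptive regression splines. \emph{Ann. Statist.}, 25, 1997.
\bibitem[Seizilles and Siebel(2026)]{seizilles} F. Seizilles and M. Siebel. Posterior contraction under misspecification and heteroscedasticity in non-linear inverse problems. arXiv:2603.28177, 2026.
\bibitem[Tsybakov(2009)]{tsybakov} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[van der Vaart and van Zanten(2009)]{vdvvz} A. van der Vaart and H. van Zanten. Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. \emph{Ann. Statist.}, 37, 2009.
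\bibitem[Venkataramanan et al.(2014)]{venkataramanan} R. Venkataramanan, T. Sarkar, and S. Tatikonda. Lossy compression via sparse linear regression: computationally efficient encoding and decoding. \emph{IEEE Trans. Inf. Theory}, 60, 2014.
\end{thebibliography}

\appendix

\section{Standard Inequalities}

We use the following facts \citep{ledoux,blm,tsybakov}.
\begin{description}
\item[Gaussian concentration.] If $G$ is a standard Gaussian vector and $E$ is a Borel set, then $\Prob(G\in E)\,\Prob(\mathrm{dist}(G,E)\ge u)\le e^{-u^2/4}$.
\item[Bennett's inequality.] If the $\xi_j$ are independent and centered, $|\xi_j|\le b$, and $\sum_j\E\xi_j^2\le v$, then $\Prob(|\sum_j\xi_j|>t)\le2\exp(-\frac tb\log\frac{tb}{ev})$.
\item[Gaussian maxima.] If $G_1,\dots,G_M$ are centered and jointly Gaussian with $\E(G_j-G_k)^2\ge a^2$ for $j\ne k$, then $\E\max_jG_j\ge c_*a\sqrt{\log M}$ for a universal $c_*>0$ (Sudakov). Also, $\mathrm{Var}(\max_jG_j)\le\max_j\mathrm{Var}(G_j)$.
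\item[Varshamov--Gilbert bound.] For $N\ge8$, there are at least $2^{N/8}$ vectors in $\{\pm1\}^N$ with pairwise Hamming distance at least $N/8$.
\end{description}

\section{Proofs}

Constants $c,C>0$ do not depend on $n$ and may change from line to line.

\subsection{Proof of Proposition~\ref{prop:diffuse}}

Fix $r_0,\sigma_0,\delta$, where we may assume $\delta<\sigma_0$. Let $U(x)=\E[\zeta^2;|\zeta|\le x]$. Condition 2 gives $x^2\Prob(|\zeta|>x)\le CU(x)$ for large $x$, and $\E|\zeta|^a<\infty$ for some $a\in(0,2]$.

Put $s=n/\sqrt{\log(p/n)}$. Then $s\to\infty$, $s=o(n)$, and $s\log(p/s)/n\to\infty$. The function $U(x)/x^2$ is continuous, eventually positive, and at most $x^{-a}\E|\zeta|^a$. So, for large $n$, the equation $pU(x)/x^2=s$ has a largest solution $x_n$, with $x_n\to\infty$ and $x_n\le p^C$. Set $\tau_n=r_0/(x_n\sqrt s)$. Then $p\tau_n^2U(x_n)=r_0^2$, $\tau_n\to0$, and $\tau_n\ge p^{-C}$.

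Let $J_0$ be the support of $\beta_0$, and let $E$ be the event that
\[
\frac{\tau}{\tau_n}\in\Big[1,1+\frac1n\Big],\quad|\sigma-\sigma_0|\le\delta,\quad|\zeta_j|\le x_n\ \ (j\notin J_0),\quad|\beta_j-\beta_{0j}|\le\frac1p\ \ (j\in J_0).
\]
The first two constraints have probability at least $p^{-C}$ by condition 1. The third has probability at least $(1-Cs/p)^p\ge e^{-2Cs}$. Given $\tau$, the fourth has probability at least $p^{-C|J_0|}$ by condition 3. Hence $\Pi(E)\ge e^{-o(n)}$.

Given $E$ and $\tau$, the coordinates $\beta_j$ with $j\notin J_0$ are i.i.d., symmetric, and bounded by $2r_0/\sqrt s$. Their sum of squares has mean $r_0^2+o(1)$ and variance $O(1/s)$. The coordinates in $J_0$ contribute at most $1/p$ to $r(\beta)^2$ and to the inner product in \eqref{eq:overlap}. So $E'=E\cap\{|r(\beta)-r_0|\le\delta\}$ satisfies $\Pi(E'\mid E)\to1$.

Take $Q=\Pi(\cdot\mid E')$. Then $\Pi\ge e^{-o(n)}Q$, and eventually $Q\le2\Pi(\cdot\mid E)$. For two independent draws from $\Pi(\cdot\mid E)$, condition on their global scales. The products $\beta_j\beta_j'$ with $j\notin J_0$ are then independent, centered, and bounded by $C/s$, with total variance at most $C/p$. By Bennett's inequality, the probability in \eqref{eq:overlap} is eventually at most $8\exp(-cts\log(ctp/s))$. This proves \eqref{eq:overlap}. \qed

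\subsection{Proof of Theorem~\ref{thm:diffuse}}

Write $\E_Z$ and $\Prob_Z$ for expectation and probability over $Z$, conditionally on all $(S_i,\varepsilon_i)$. Let $f=X(\beta-\beta_0)$, so that $Y-X\beta=\varepsilon-f$, where $\varepsilon$ now denotes the noise vector. We work on the event $\|\varepsilon\|^2/n\in[1/2,2]$, whose probability tends to one. Define $\hat F_\eta$ by \eqref{eq:F}, with $(S,V)$ replaced by $(S_i,\varepsilon_i^2)$ and expectations replaced by averages over $i$. Put $F_\eta^*=\max F_\eta$.

\begin{lem}\label{lem:first}
For every $(\beta,\sigma)$, we have $\E_ZL_\eta=\hat F_\eta(r(\beta),\sigma)^n$. Moreover, $\sup|\hat F_\eta-F_\eta|\to0$ in probability.
\end{lem}

\begin{proof}
Given the scales, the $f_i$ are independent $\calN(0,r^2S_i^2)$ variables, where $r=r(\beta)$. With $D_i=\sigma^2+\eta r^2S_i^2$, a Gaussian integral gives
\[
\E_Z\exp\Big(-\frac{\eta(\varepsilon_i-f_i)^2}{2\sigma^2}\Big)=\frac{\sigma}{\sqrt{D_i}}\exp\Big(-\frac{\eta\varepsilon_i^2}{2D_i}\Big).
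\]
This proves the identity. Next put $t=\sigma^2+\eta r^2$. Since $ct\le D_i\le Ct$, both $\hat F_\eta$ and $F_\eta$ are at most $Ct^{-\eta/2}e^{-c/t}$, which vanishes as $t\to0$ and as $t\to\infty$. When $t$ ranges over a compact subset of $(0,\infty)$, the summands in the exponent are continuous in $(r,\sigma)$ and bounded by $C(1+\varepsilon_i^2)$. The uniform law of large numbers applies there.
\end{proof}

\begin{lem}\label{lem:lower}
If the prior is diffuse, then $\frac1n\log\int L_\eta\dee\Pi\ge\log F_\eta^*-o_P(1)$. If it is thick, then $\frac1n\log\int L_\eta\dee\Pi\ge-\eta/2-o_P(1)$.
\end{lem}

\begin{proof}
Fix $r_0,\sigma_0>0$ and $0<\delta\le\min(r_0,\sigma_0)/2$. Let $Q$ be the measure from the definition of diffuseness, let $B$ be the corresponding box of values $(r,\sigma)$, and put $W=\int L_\eta\dee Q$. Constants may depend on $(r_0,\sigma_0)$, but not on the numbers $t$ and $a$ introduced below. By Lemma~\ref{lem:first},
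\[
\E_ZW\ge\min_B\hat F_\eta^{\,n}\ge e^{-Cn}.
\]
On the support of $Q$, we have $L_\eta\le\bar L:=(\sigma_0/2)^{-\eta n}$.

We first bound the second moment. Take two points in this support, with errors $r,r'$, noise levels $\sigma,\sigma'$, and $q=\ip{\beta-\beta_0}{\beta'-\beta_0}$. The $i$-th factor of $\E_Z[L_\eta L'_\eta]$ is
\[
(\sigma\sigma')^{-\eta}\Big(\frac{\det\Delta}{\det(\Delta+\Gamma_i)}\Big)^{1/2}\exp\Big(-\frac{\varepsilon_i^2}{2}\mathbf 1^\top(\Delta+\Gamma_i)^{-1}\mathbf 1\Big),\qquad
\Gamma_i=S_i^2\begin{pmatrix}r^2&q\\q&r'^2\end{pmatrix},
\]
where $\Delta=\mathrm{diag}(\sigma^2,\sigma'^2)/\eta$. Since $\Delta+\Gamma_i\succeq cI$, the logarithm of this factor is $C(1+\varepsilon_i^2)$-Lipschitz in $q\in[-rr',rr']$. At $q=0$, the expectation factorizes. Hence
\[
\E_Z[L_\eta L'_\eta]\le e^{C|q|n}\,\E_ZL_\eta\,\E_ZL'_\eta .
\]
We use this bound for $|q|\le t$. For $|q|>t$, we use $L_\eta\le\bar L$ and \eqref{eq:overlap}. For every $t>0$ and large $n$, we get $\E_ZW^2\le2e^{Ctn}(\E_ZW)^2$. By the Paley--Zygmund inequality, the set $E=\{Z:W\ge\E_ZW/2\}$ satisfies $\Prob_Z(E)\ge e^{-Ctn}/8$.

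We next raise this probability to one. Fix $a\in(0,1)$ and choose $t$ with $Ct<a^2/8$. By Gaussian concentration, with probability tending to one, $Z$ is within Frobenius distance $a\sqrt n$ of some $Z'\in E$. On the support of $Q$, the residual vectors at $Z$ and $Z'$ then differ by at most $Ca\sqrt n$ in norm. Write $L_\eta=\bar Le^{-H}$, where
\[
H=\eta n\log(2\sigma/\sigma_0)+\frac{\eta\|\varepsilon-f\|^2}{2\sigma^2}
\]
is a sum of two nonnegative terms. The inequality $(x+y)^2\le(1+a)x^2+(1+1/a)y^2$ gives $H(Z)\le(1+a)H(Z')+Can$. By Jensen's inequality,
\[
W(Z)/\bar L\ge e^{-Can}\big(W(Z')/\bar L\big)^{1+a}.
\]
As $W(Z')/\bar L\ge e^{-Cn}$, we obtain $W(Z)\ge e^{-Can}\,\E_ZW/2$. Therefore
\[
\frac1n\log\int L_\eta\dee\Pi\ge\log\min_BF_\eta-Ca-o_P(1).
\]
Now let $a,\delta\to0$ and optimize over $(r_0,\sigma_0)$. By continuity, the supremum of $F_\eta$ over the open quadrant is $F_\eta^*$. This proves the first claim.

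For the second claim, let $Q$ be the prior conditioned on $\{r(\beta)\le\delta,\ |\sigma-1|\le\delta\}$, with $\delta<1/2$. Then $\E\int\|f\|^2\dee Q\le n\delta^2$, so $\int\|f\|^2\dee Q\le n\delta$ with probability at least $1-\delta$. On this event, Jensen's inequality gives
\[
\frac1n\log\int L_\eta\dee\Pi\ge\frac1n\int\log L_\eta\dee Q-o(1)\ge-\frac\eta2-C\sqrt\delta-o_P(1).
\]
Since $\delta$ is arbitrary, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diffuse}]
Let $U$ be an open neighborhood of $\calM_\eta$, so that $\sup_{U^c}F_\eta<F_\eta^*$. By Lemma~\ref{lem:first} and Markov's inequality, with probability tending to one,
\begin{equation}\label{eq:upper}
\int_{(r(\beta),\sigma)\notin U}L_\eta\dee\Pi\le e^{-cn}(F_\eta^*)^n .
\end{equation}
Together with Lemma~\ref{lem:lower}, this proves part 1.

Let $v(u)=\E[V/(1+uS^2)]$, which lies in $(0,1)$ for $u>0$. The ratio in \eqref{eq:etac} tends to $1/\E[S^2V]$ as $u\to0$ and to $1$ as $u\to\infty$. Also, $-\log v(u)\le\log(1+us_+^2)$, while concavity gives $\E\log(1+uS^2)\ge s_+^{-2}\log(1+us_+^2)$. These facts prove the bounds on $\eta_c$.

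For $\sigma>0$, put $u=\eta r^2/\sigma^2$. Then
\[
\log F_\eta=-\eta\log\sigma-\frac12\E\log(1+uS^2)-\frac{\eta v(u)}{2\sigma^2}.
\]
At fixed $u$, this is maximized only at $\sigma^2=v(u)$, with value
\[
-\frac\eta2+\frac12\big[-\eta\log v(u)-\E\log(1+uS^2)\big].
\]
The bracket vanishes at $u=0$. If $\eta<\eta_c$, it is negative for all $u>0$, and $F_\eta(r,0)=0$ because $\eta<1$. So $\calM_\eta=\{(0,1)\}$ and $F_\eta^*=e^{-\eta/2}$. Part 2 follows from \eqref{eq:upper} and the second claim of Lemma~\ref{lem:lower}.

If $\eta>\eta_c$, the bracket is positive for some $u$, so no maximizer has $r=0$. Every maximizer then has either $\sigma=0$ or $\sigma^2=v(u)<1$.

It remains to treat the posterior mean. Fix $(\beta,\sigma)$, and let $\tilde\E$ be the expectation under the law of $Z$ reweighted by $L_\eta/\E_ZL_\eta$. Under this law, the $f_i$ are independent $\calN(w_i\varepsilon_i,\,w_i\sigma^2/\eta)$ variables, where $w_i=\eta r^2S_i^2/D_i\in[0,1]$. So $G=\ip{\varepsilon}{f}/n$ is Gaussian, with mean $n^{-1}\sum_iw_i\varepsilon_i^2\ge0$ and variance at most $2\sigma^2/(\eta n)$.

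Choose $U$ bounded, with $r$ bounded away from zero on $U$. There the mean of $G$ is at least some constant $2c_1>0$, so $\tilde\E(c_1-G)_+\le e^{-cn}$ for large $n$. Off $U$, we have $\tilde\E(c_1-G)_+\le C(1+\sigma)$. Since $\hat F_\eta\le\sigma^{-\eta}$, we also have $\sigma\hat F_\eta^{\,n}\le\hat F_\eta^{\,n-1/\eta}$. By Lemma~\ref{lem:first}, with probability tending to one,
\[
\E_Z\int(c_1-G)_+L_\eta\dee\Pi=\int\hat F_\eta^{\,n}\,\tilde\E(c_1-G)_+\dee\Pi\le e^{-cn}(F_\eta^*)^n .
\]
The same calculation with $\tilde\E\|f\|\le C\sqrt n(1+\sigma)$ shows that $\bar\mu$ exists. By Markov's inequality and Lemma~\ref{lem:lower}, the posterior mean of $(c_1-G)_+$ tends to zero in probability. Hence $\ip{\varepsilon}{\bar\mu-X\beta_0}/n\ge c_1-o_P(1)$, and the Cauchy--Schwarz inequality completes part 3.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:slab}}

Put $\eta'=\eta/A$, so that $L_\eta=L_{\eta'}^A$. A support $J$ has prior probability between $e^{-1}p^{-A|J|}$ and $p^{-A|J|}$.

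With probability tending to one, all $|X_{ij}|$ and $|Y_i|$ are bounded by a fixed power of $n$. So are the partial derivatives of $\log L_\eta$ on the region
\[
|J|\le n,\qquad\|\beta\|_\infty\le n,\qquad\sigma\in[1/n,n].
\]
We may thus fix an integer $b\ge2$ such that, within this region, moving $\sigma$ and each $\beta_j$ with $j\in J$ by at most $n^{-b}$ changes $\log L_\eta$ by at most one.

\paragraph{Lower bound on the evidence}
Fix $r,\sigma>0$ and an integer $k$. Put
\[
q_i=\frac{\eta'r^2S_i^2}{\sigma^2},\qquad y_i=\frac{\varepsilon_i}{rS_i},\qquad a_{i,t}=\Big(\frac1{q_i}+1-\frac tk\Big)^{-1}\quad(0\le t\le k).
\]
For any $w\in\R^p$,
\begin{equation}\label{eq:loglik}
\log L_{\eta'}(\beta_0+rw,\sigma)=-\eta'n\log\sigma-\frac12\sum_iq_i\big(y_i-(Zw)_i\big)^2 .
\end{equation}
We build a sparse unit vector $w$ in $k$ stages. Split the columns of $Z$ outside the support of $\beta_0$ into $k$ groups, each of size at least $p/(2k)$, and set $e^0=y$. At stage $t$, define
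\[
h^t_i=\frac{a_{i,t-1}\,e_i^{t-1}}{\sqrt k},\qquad s_t=\min\Big\{n,\ 1+\Big\lfloor\frac{\|h^t\|^2}{2\log p}\Big\rfloor\Big\},\qquad u^t=\frac{h^t}{\|h^t\|},
\]
where $u^t$ is any unit vector if $h^t=0$. From group $t$, select the $s_t$ columns with the largest inner products with $u^t$. Let $z^t$ be their sum divided by $\sqrt{s_t}$.

The selection does not involve the components orthogonal to $u^t$. So, given the past, the component of $z^t$ orthogonal to $u^t$ is standard Gaussian on that hyperplane. Adding an independent $\calN(0,1)$ multiple of $u^t$ to this component gives a vector $g^t\sim\calN(0,I_n)$ that is independent of the past. We end the stage by setting
\[
e^t=e^{t-1}-(h^t+g^t)/\sqrt k .
\]

This recursion acts on each coordinate separately, so the sequences $(q_i,e_i^t,h_i^t)_{t\le k}$ are i.i.d.\ over $i$, with finite second moments. Using $1/a_{i,t-1}=1/a_{i,t}+1/k$, we find
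\[
\E\big[a_{i,t}(e_i^t)^2+(h_i^t)^2\mid\text{past}\big]=a_{i,t-1}(e_i^{t-1})^2+a_{i,t}/k .
\]
Here $a_{i,k}=q_i$, $a_{i,0}=q_i/(1+q_i)$, and $k^{-1}\sum_{t=1}^ka_{i,t}\le\log(1+q_i)+q_i/k$. Summing over $t$ and applying the law of large numbers gives
\begin{equation}\label{eq:control}
\frac1n\Big(\sum_iq_i(e_i^k)^2+\sum_t\|h^t\|^2\Big)\le\E\Big[\frac{q_1y_1^2}{1+q_1}+\log(1+q_1)\Big]+\frac Ck+o_P(1).
\end{equation}
In particular, $\|h^t\|^2=O_P(n)$, so $s_t<n$ with probability tending to one.

As $\log n=o(\log p)$, the $n$ largest inner products in each group are all $(1+o_P(1))\sqrt{2\log p}$. Also, $|\sqrt{2s_t\log p}-\|h^t\||\le\sqrt{2\log p}=o(\sqrt n)$. Therefore $\|z^t-h^t-g^t\|=o_P(\sqrt n)$. Let $w$ equal $(ks_t)^{-1/2}$ on the columns selected at stage $t$, and zero elsewhere. Writing $\|w\|_0$ for the size of its support, we have, with probability tending to one,
\[
\|w\|=1,\qquad\|w\|_0\log p\le\frac12\sum_t\|h^t\|^2+k\log p,
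\]
and $\|y-Zw-e^k\|=o_P(\sqrt n)$. Since $q_iy_i^2=\eta'\varepsilon_i^2/\sigma^2$, equations \eqref{eq:loglik} and \eqref{eq:control} yield
\[
\log L_{\eta'}(\beta_0+rw,\sigma)-\|w\|_0\log p\ge n\log F_{\eta'}(r,\sigma)-Cn/k-o_P(n).
\]

The vector $\beta_0+rw$ has bounded entries, and its support $J$ has size $O_P(n/\log p)$. Within this support, the box of half-width $n^{-b}$ around $(\beta_0+rw,\sigma)$ has prior mass at least
\[
p^{-A|J|}n^{-C(|J|+1)}=p^{-A\|w\|_0}e^{-o_P(n)}.
\]
We integrate $L_\eta=L_{\eta'}^A$ over this box, let $k\to\infty$, and optimize over $(r,\sigma)$. The result is
\begin{equation}\label{eq:slablower}
\frac1n\log\int L_\eta\dee\Pi\ge A\log F_{\eta'}^*-o_P(1).
\end{equation}

\paragraph{Upper bound away from the maximizers}
Let $T=\{|J|\le Bn/\log p,\ \|\beta\|_\infty\le n,\ \sigma\in[1/n,n]\}$ for a large constant $B$. On $\{\sigma>n\}$, we have $L_\eta\le n^{-\eta n}$. The rest of $T^c$ has prior mass at most $e^{1-(A-1)Bn}+e^{-cn^2}$, and $\E_ZL_\eta\le e^{Cn}$ everywhere by Lemma~\ref{lem:first}. So, for large $B$, Markov's inequality and \eqref{eq:slablower} show that the posterior concentrates on $T$.

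Let $U$ and $U'$ be the open $\delta$- and $\delta/2$-neighborhoods of $\calM_{\eta'}$. Take the points of $T$ with support $J$ and $(r(\beta),\sigma)\notin U$, and round their coordinates to multiples of $n^{-b}$. This gives a deterministic set $\mathcal G_J$ of size at most $n^{C(|J|+1)}=e^{o(n)}$. For large $n$, its points have $(r(\beta),\sigma)\notin U'$. Since $A>1$,
\[
\int_{T\cap\{(r(\beta),\sigma)\notin U\}}L_\eta\dee\Pi\le e\sum_Jp^{-A|J|}\max_{\mathcal G_J}L_{\eta'}^A\le e\Big(\sum_Jp^{-|J|}\sum_{\mathcal G_J}L_{\eta'}\Big)^A .
\]
We have $\sum_Jp^{-|J|}\le e$. By Lemma~\ref{lem:first}, the $\E_Z$-expectation of the sum in parentheses is at most $e^{o(n)}\sup_{(U')^c}\hat F_{\eta'}^{\,n}$. So, with probability tending to one, the left-hand side is at most $e^{-cn}(F^*_{\eta'})^{An}$. Comparing with \eqref{eq:slablower} proves convergence to $\calM_{\eta'}$. The thresholds follow from the description of $\calM_{\eta'}$ in Theorem~\ref{thm:diffuse}. \qed

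\subsection{Proof of Theorem~\ref{thm:all}}

By translation, we may assume $\mu_0=0$. Call the given points $\theta_1,\dots,\theta_M$. Since $1\le K=o(\rho^2)$, we have $\rho\to\infty$ and $M\to\infty$. Fix a sign $\pm$, and put
\[
E=\{\|\mu\|\le\rho/\sqrt K,\ \pm(\sigma-1)\ge0\},\qquad\sigma_0=1\pm\frac{10\rho}{\sqrt n},\qquad t=(\sqrt n\pm2\rho)^2 .
\]
It suffices to show, for each sign, that $\Pi(E\mid Y)\le e^{-\eta\rho^2}$ with probability tending to one.

Define the finite measure $\mathrm d\nu=\sigma^{-\eta n}e^{-\eta t/(2\sigma^2)}\dee\Pi$. We may assume $\nu(E)>0$. For any data vector $y$, the posterior is proportional to $e^{\eta\ell_y}\dee\nu$, where
\[
\ell_y=\ip y\mu-\tfrac12\|\mu\|^2-R_y,\qquad R_y=\tfrac12(\sigma^{-2}-1)\big(\|y-\mu\|^2-t\big).
\]
Let $B_j=\{\|\mu-\theta_j\|\le\rho,\ |\sigma-\sigma_0|\le\rho/\sqrt n\}$. On $B_j$, we have $\|\mu\|\le7\rho$ and $|\sigma-1|\le11\rho/\sqrt n\le1/2$. If $|\|y\|-\sqrt n|\le17\rho$, the two factors of $R_y$ are therefore $O(\rho/\sqrt n)$ and $O(\rho\sqrt n)$. So, for such $y$ and a universal constant $C_1$,
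\begin{equation}\label{eq:linear}
|\ell_y-\ip y\mu|\le C_1\rho^2\qquad\text{on }B_j .
\end{equation}

\paragraph{Contraction forces prior mass}
Let $Y'=\theta_j+\sigma_0g$ with $g\sim\calN(0,I)$. Let $a$ be the mean of $\mu$ under $\nu$ conditioned on $E$, so that $\|a\|\le\rho$. Each of the following events has probability tending to one, uniformly in $j$:
\begin{gather*}
\Pi(B_j\mid Y')\ge\tfrac12,\qquad|\|g\|-\sqrt n|\le\rho/2,\qquad\ip{Y'}{a}\ge-7\rho^2,\\
\int_{B_j}e^{\eta\ip{Y'}\mu}\dee\nu\le e^{141\eta\rho^2}\nu(B_j).
\end{gather*}
The first follows from contraction, and the next two from Chebyshev's inequality. The last follows from Markov's inequality, because $\E e^{\eta\ip{Y'}{\mu}}\le\exp(42\eta\rho^2+98\eta^2\rho^2)$ on $B_j$. For large $n$, we may thus fix a value of $Y'$ for which all four hold.

For this value, $\sigma_0\|g\|$ is within $\rho$ of $\sqrt n\pm10\rho$. So \eqref{eq:linear} applies to $Y'$, and on $E$ the norm $\|Y'-\mu\|$ is within $8\rho$ of $\sqrt n\pm10\rho$. Hence $\pm(\|Y'-\mu\|^2-t)\ge0$, and $R_{Y'}\le0$ on $E$. By Jensen's inequality,
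\[
e^{-8\eta\rho^2}\nu(E)\le\int_Ee^{\eta\ell_{Y'}}\dee\nu\le2\int_{B_j}e^{\eta\ell_{Y'}}\dee\nu\le2e^{(C_1+141)\eta\rho^2}\nu(B_j).
\]
With $C_2=C_1+150$, we obtain, for large $n$, the deterministic bound
\begin{equation}\label{eq:mass}
\nu(B_j)\ge e^{-C_2\eta\rho^2}\nu(E)\qquad\text{for all }j\in[M].
\end{equation}

\paragraph{The noise selects one of the balls}
Now let $Y\sim P_{0,K}$. Then $\|Y\|^2$ has mean $n$ and variance at most $2Kn=o(\rho^2n)$. So $|\|Y\|-\sqrt n|\le\rho$ with probability tending to one. On this event, $\|Y-\mu\|$ is within $2\rho$ of $\sqrt n$ on $E$, which gives $R_Y\ge0$ there. Also, $\E e^{\eta\ip Y\mu}\le e^{\eta^2K\|\mu\|^2/2}\le e^{\eta\rho^2/2}$ on $E$. By Markov's inequality, with probability tending to one,
\begin{equation}\label{eq:near}
\int_Ee^{\eta\ell_Y}\dee\nu\le e^{\eta\rho^2}\nu(E).
\end{equation}

Let $b_j$ be the mean of $\mu$ under $\nu$ conditioned on $B_j$. These vectors are deterministic and satisfy $\|b_j-\theta_j\|\le\rho$. Their restrictions to $[m]$ are thus at pairwise distance at least $\rho$. The Gaussian variables $G_j=\ip Y{b_j}$ therefore satisfy $\E(G_j-G_k)^2\ge K\rho^2$ for $j\ne k$, and $\E G_j^2\le49K\rho^2$. Since $M\to\infty$, the bounds on Gaussian maxima give, with probability tending to one,
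\[
\max_jG_j\ge\tfrac12c_*\rho\sqrt{K\log M}\ge\tfrac12c_*\sqrt{C_0}\,\rho^2 .
\]
Choose $C_0$ so that $\frac12c_*\sqrt{C_0}=C_1+C_2+2$. For the maximizing $j$, we combine \eqref{eq:linear}, Jensen's inequality and \eqref{eq:mass} to get
\[
\int e^{\eta\ell_Y}\dee\nu\ge\nu(B_j)\,e^{\eta G_j-C_1\eta\rho^2}\ge e^{2\eta\rho^2}\nu(E).
\]
Dividing \eqref{eq:near} by this bound completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:adapt}}

For part 1, we have $\rho=C_nn^{1/(4\alpha+2)}$, so $K=o(\rho^2)$ and eventually $\rho\le\sqrt n/22$. Fix a nonzero smooth function $\psi$ with compact support in $(0,1)$. For a small constant $c_0$, put
\[
N=\big\lfloor c_0(m/\rho^2)^{1/(2\alpha)}\big\rfloor=n^{1/(2\alpha+1)+o(1)},\qquad l=\lfloor m/N\rfloor .
\]
Both $N$ and $l$ tend to infinity. For $\omega\in\{\pm1\}^N$, define
\[
\theta_i^\omega=a\sum_{k=1}^N\omega_k\,\psi(i/l-k+1),
\]
where $a>0$ is chosen so that $\|\theta^\omega\|=6\rho$. These vectors vanish outside $[m]$. A Riemann sum shows that $a\le C\rho/\sqrt m$.

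The bounded-variation norm of $\theta^\omega$ is at most $CaN$. In the H\"older case, $\theta^\omega$ is the vector of values of $x\mapsto a\sum_k\omega_k\psi(2mx/l-k+1)$, whose $C^\alpha$ norm is at most $CaN^\alpha$. In either case, the norm is at most $Cc_0^\alpha\le1/2$ for small $c_0$. Hence $\mu_0+\theta^\omega\in\Theta$.

The Varshamov--Gilbert bound gives $M\ge2^{N/8}$ such points with squared pairwise distances at least $4(36\rho^2/N)(N/8)=18\rho^2$. Since $m=n/(2K)$,
\[
\frac{K\log M}{\rho^2}\ge c\,K^{(2\alpha-1)/(2\alpha)}\,C_n^{-(2\alpha+1)/\alpha}\ge c\,D_\alpha^{(2\alpha-1)/(2\alpha)}.
\]
This exceeds $C_0$ for large $D_\alpha$, and Theorem~\ref{thm:all} applies.

For part 2, take a maximal $3\rho$-separated subset of the ball of radius $6\rho$ around $\mu_0$ in $\Theta$. Comparing volumes shows that it has at least $2^d$ points, all supported in $[m]$. Since $Kd\log2\ge C_0C^2d=C_0\rho^2$, Theorem~\ref{thm:all} applies again. \qed

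\end{document}
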